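# The μ-Calculus and CTL\* Properties Preserved by Two Step Reduction of Kripke Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kripke minimization equivalence (KME), introduced by Sharma, merges states of a finite Kripke structure according to a condition on paths of length two. It is known to preserve linear-time properties. We determine exactly which properties of the modal μ-calculus and of CTL\* it preserves. We define the *limit μ-calculus*, in which branching below the initial state can be observed only in the limit of an infinite run. A μ-calculus sentence keeps its truth value under every KME quotient if and only if it is equivalent to a sentence of this calculus. By a theorem of Colcombet, Doumane and Kuperberg, the result extends to monadic second-order logic on finite rooted structures. For CTL\*, the preserved properties are exactly those of the star-free fragment without fixed points. Deciding whether a formula is preserved is EXPTIME-complete for CTL and the μ-calculus, and 2EXPTIME-complete for CTL\*. The μ-calculus characterisation extends to weak KME once a necessary divergence condition is added to its definition.

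## 1 Introduction

Replacing a Kripke structure (KS) by a smaller quotient is useful only for specifications that keep their truth value. For bisimulation, the regular specifications with this property are completely understood. The bisimulation-invariant part of monadic second-order logic (MSO) is the modal μ-calculus [16], and that of monadic path logic on trees is CTL\* [17]. Such theorems say that a logic is safe for the reduction, and also that it misses no safe property.

Sharma [18] proposed Kripke minimization equivalence (KME) as a way of reducing further than bisimulation does. Equally labelled states may be merged into a class $C$ if all predecessors of $C$ reach the same classes in two steps through $C$. He showed that linear-time properties are preserved. This leaves open how much branching-time reasoning remains valid on the quotient.

This paper answers the question for the μ-calculus and for CTL\*. A KME quotient postpones nondeterministic choices by one step. A preserved property therefore cannot, in general, ask that two options be open at the same moment. It can ask that they stay open forever along some infinite run, because a bounded delay does not affect this. We prove that such limit observations account for all the branching that survives.

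**Contributions.** All structures are finite and rooted, as specified in Section 2. A property is *invariant* if every KME quotient preserves both its truth and its falsity.

- We define the limit μ-calculus and prove that it expresses exactly the invariant μ-calculus properties (Theorems 1 and 2). Using [8], it also expresses exactly the invariant MSO properties (Corollary 1).
- We show that no level of the alternation hierarchy contains all invariant properties (Proposition 1).
- We prove that the invariant CTL\* properties are exactly those expressed by limit sentences with star-free languages and no fixed points (Theorem 3).
- We show that deciding invariance is EXPTIME-complete for CTL and the μ-calculus, and 2EXPTIME-complete for CTL\* (Theorem 4). In particular, definability of a μ-calculus sentence in the limit μ-calculus is decidable.
- We show that the weak KME of [18] needs a divergence condition, and characterise the μ-calculus properties preserved by the repaired notion (Theorem 5).

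**Related work.** The models for our results are the expressive completeness theorems of [16, 17, 8]. On finite trees, postponing a choice is the distributive law, whose connection with Boolean combinations of path properties was established by Bojańczyk, Straubing and Walukiewicz [3]. Proposition 1 shows that infinite behaviour is very different. Decidable characterisations of logics on infinite trees are scarce; see [2] for one.

Our limit modality is a restricted use of Streett's repetition operator [19]. It resembles the modality that Dawar and Otto use on finite transitive frames [11].

Section 3 adapts Williams' state splitting [22] and the continuing maps of Boyle and Tuncel [4]. The skeleton of Section 4 is inspired by the use of idempotents in invariants of shifts by Costa and Steinberg [9]. Lookahead in simulation games is studied in [7, 15], and [15] also uses Ramsey factorisations. Those papers compare two given automata and do not characterise a class of properties.

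**Organisation of the paper.** Section 2 fixes notation. Section 3 describes transformations that can be carried out with KME quotients and their inverses. Sections 4 and 5 treat the μ-calculus and CTL\*. Section 6 solves the decision problem, Section 7 treats weak KME, and Section 8 concludes.

## 2 Preliminaries

Let $AP$ be a finite set of atomic propositions and $\Sigma=2^{AP}$.

**Definition 1 (KS).** A KS $K=(S,\to,L,s_0)$ has a finite set $S$ of states, a transition relation in which every state has a successor, a labelling $L:S\to\Sigma$, and an initial state $s_0$.

The *word* of a path $t_0\to t_1\to\dots\to t_n$ is $L(t_1)\cdots L(t_n)$. We write $s\xrightarrow{w}t$ if some path from $s$ to $t$ has word $w$, and $s\xrightarrow{W}t$ if this holds for some $w\in W$. The set of states with a successor in $C$ is $pred(C)$.

**Assumptions.** Every KS is *rooted*: all states are reachable from $s_0$, and $s_0$ has no predecessor. Any structure can be made rooted, up to bisimilarity, by copying its initial state and discarding unreachable states. As in [18], the initial state is never merged with another state.

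**Definition 2 (KME [18]).** An equivalence $R$ on $S$ is a *KME* if:

1. related states have the same label, and $\{s_0\}$ is a class;
2. for all classes $C,D$, if one state of $pred(C)$ has a successor in $C\cap pred(D)$, then all of them do.

The quotient $K/R$ has the classes as states, with $C\to D$ if some transition leads from $C$ to $D$.

On rooted structures this is the quotient defined in [18].

**Definition 3 (Invariance).** *Convertibility*, written $\approx$, is the least equivalence on KSs that contains isomorphism and relates each $K$ to all its KME quotients. A property is *invariant* if convertible KSs agree on it.

Bisimilar KSs are convertible. Indeed, bisimilarity on $S\setminus\{s_0\}$, together with the class $\{s_0\}$, is a KME, and bisimilar KSs have isomorphic quotients under it.

We use standard facts about the μ-calculus [6]. It is bisimulation invariant and has the finite model property. It is effectively equivalent to alternating parity automata and to ordered systems of fixed-point equations. It contains CTL\* [10].

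We also use the following *iteration principle*. Suppose that a relation between two finite lattices relates their least elements and relates their greatest elements. If two monotone maps send related arguments to related values, then their least fixed points are related, and so are their greatest fixed points. This follows by iterating both maps, and it extends to nested fixed points by induction.

## 3 Convertible Kripke Structures

We first put a KME step into a symmetric form. We then show that choices can be moved by any bounded number of steps.

**Definition 4 (Two-phase structure).** A *two-phase structure* is a KS $T$ whose states alternate along every path between *waiting* and *decided* states, such that:

- a waiting state has the same label as each of its successors;
- the initial state $b_0$ is waiting and has exactly one successor $c_0$, which has no other predecessor.

The KSs $T_w$ and $T_d$ consist of the waiting and the decided states, with initial states $b_0$ and $c_0$. Their transitions are the paths of length two in $T$.

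**Lemma 1.**

(a) $T_w\approx T_d$ for every two-phase structure $T$.

(b) For every KME $R$ on $K$ there is a two-phase structure $T$ such that $T_d=K$ and $T_w$ is bisimilar to $K/R$.

*Proof.* (a) Form a KS whose states are the transitions $(b,c)$ of $T$ with $b$ waiting. Label $(b,c)$ by $L(b)$, and put $(b,c)\to(b',c')$ if $c\to b'$.

States with the same second component have the same successors. Grouping them is therefore a KME, with quotient $T_d$. States with the same first component have the same predecessors. Grouping them is also a KME, with quotient $T_w$.

(b) Take $S$ as the set of decided states. The waiting states are a new state $b_0$, with $b_0\to s_0$, and the pairs $(p,C)$ with $C$ a class and $p\in pred(C)$. Put $p\to(p,C)$, and put $(p,C)\to s$ for every successor $s\in C$ of $p$. Then $T_d=K$. By Definition 2, the map $(p,C)\mapsto C$, $b_0\mapsto\{s_0\}$ is a bisimulation from $T_w$ to $K/R$. ∎

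**Lemma 2.** Let $f:A\to K$ be a map of KSs that preserves labels, transitions and the initial state. Suppose that:

1. every infinite initial path of $K$ is the image of an initial path of $A$;
2. for some $d\ge1$ and every state $x$ of $A$, whether an infinite path of $K$ is the image of a path from $x$ depends only on its first $d$ transitions.

Then $A\approx K$.

*Proof.* Call $(x,\rho)$ *valid* if $\rho$ is the image of a finite path from $x$. Give this pair the label of the last state of $\rho$. Consider two kinds of moves between valid pairs:

- *appending* extends $\rho$ by one transition;
- *dropping* replaces $x$ by a successor and removes the first transition of $\rho$.

The states of $A_j$ are the valid pairs with $|\rho|=j$, together with those with $x$ initial and $|\rho|<j$. A transition appends, and then drops if the length exceeds $j$. The initial pair has $x$ initial and $|\rho|=0$, and we keep only reachable states. Thus $A_0$ is isomorphic to $A$.

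Build a two-phase structure with decided states from $A_j$ and waiting states from $A_{j+1}$. A decided state appends. A waiting state drops if its length is $j+1$, and otherwise moves to its own copy in $A_j$.

Its decided part is $A_j$. Its waiting part is $A_{j+1}$, because on pairs of length $j+1$, dropping followed by appending has the same results as appending followed by dropping. Hence $A_j\approx A_{j+1}$ by Lemma 1.

In $A_d$, the hypotheses allow every successor of the last state of $\rho$ to be appended. Mapping $(x,\rho)$ to the last state of $\rho$ is therefore a bisimulation from $A_d$ to $K$. ∎

**Definition 5 (Word graph).** A *word graph* $G$ is a finite directed multigraph with a root, a *root label* in $\Sigma$, and edge labels in $\Sigma^*$. Every vertex has an outgoing edge, and no cycle consists of $\varepsilon$-edges only. The graph is *proper* if it has no $\varepsilon$-edges.

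The KS $\widehat G$ has an initial state carrying the root label, and one state for each letter position on each edge. Its transitions join positions that are consecutive along a path of $G$. The initial state leads to the first positions of paths from the root. Unreachable states are discarded.

A KS $K$ is itself a word graph, with each edge labelled by the label of its target. Then $\widehat K$ is bisimilar to $K$.

A *marker* in a word graph is a closed path, possibly of length zero. Its *base* is its starting vertex.

**Lemma 3.** Let $H$ be a word graph, and let $\Lambda$ be a finite set of markers that includes the empty marker at the root. Let $P$ be a finite set of triples $(\lambda,\pi,\lambda')$, where $\lambda,\lambda'\in\Lambda$, the path $\pi$ joins their bases, and $\lambda\pi$ has a nonempty word. Suppose that, for each $\lambda\in\Lambda$, every infinite path from its base begins with $\pi\lambda'$ for some $(\lambda,\pi,\lambda')\in P$.

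Let $G$ have vertex set $\Lambda$ and, for each triple, an edge from $\lambda$ to $\lambda'$ labelled by the word of $\lambda\pi$. Give it the root and root label of $H$. Then $G$ is proper and $\widehat G\approx\widehat H$.

*Proof.* Map each letter position of $G$ to the position of $H$ from which it was copied. Applying the hypothesis repeatedly shows that the infinite paths of $G$ from $\lambda$ spell exactly the infinite paths of $H$ that begin with $\lambda$.

For the root this gives condition 1 of Lemma 2. From a position on an edge leading to $\lambda'$, one obtains exactly the paths that begin with the rest of that edge followed by $\lambda'$. This is a condition on a prefix of bounded length, which gives condition 2. ∎

## 4 The Limit μ-Calculus

**Definition 6 (Syntax).** *Limit formulas* are given by

$$\theta::=p\mid\bot\mid X\mid\theta\vee\theta\mid\langle W\rangle\theta\mid\mathsf{lim}_W\,\Phi\mid\mu X.\theta\mid\nu X.\theta .$$

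Here $p\in AP$, the language $W\subseteq\Sigma^+$ is regular, and $\Phi$ is a Boolean combination of limit formulas. A bound variable must lie under an even number of negations below its binder. A *limit sentence* is a Boolean combination of closed limit formulas, evaluated at the initial state.

Conjunction and negation thus occur only at the top level and directly under $\mathsf{lim}$.

**Definition 7 (Semantics).** A state $s$ satisfies $\langle W\rangle\theta$ if $s\xrightarrow{W}t$ for some $t$ that satisfies $\theta$. It satisfies $\mathsf{lim}_W\,\Phi$ if there is an infinite chain

$$s=t_0\xrightarrow{W}t_1\xrightarrow{W}t_2\xrightarrow{W}\cdots$$

such that $\Phi$ becomes true when each of its constituents $\theta$ is read as "$\langle W^+\rangle\theta$ holds at every $t_i$". The other operators have their usual meaning.

Once $\langle W^+\rangle\theta$ fails on a chain, it fails at all later points. Let $\Phi'$ be obtained from $\Phi$ by replacing each constituent $\theta$ by $\langle W^+\rangle\theta$. Then

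$$\mathsf{lim}_W\,\Phi\;\equiv\;\langle W^+\rangle\,\nu Y.(\Phi'\wedge\langle W\rangle Y).$$

Every limit sentence is therefore equivalent to a μ-calculus sentence.

*Example 1.* The formula $\langle U\rangle\mathsf{lim}_V\,\mathit{true}$ asks for a path with word in $UV^\omega$. Hence all ω-regular linear-time properties are expressible.

The sentence $\neg\,\mathsf{lim}_{\Sigma^+}\neg p$ expresses $\mathsf{AG\,EF}\,p$, which is not determined by traces. To see this, take a root followed by a complete graph, with loops, on one $p$-state and one $\neg p$-state. Adding a $\neg p$-labelled sink below the root gives a simulation equivalent KS in which $\mathsf{AG\,EF}\,p$ fails. By the next theorem, the two KSs are not convertible.

**Theorem 1.** Every limit sentence is invariant.

*Proof.* By Lemma 1(b) and bisimulation invariance, it suffices to compare $T_w$ and $T_d$ for a two-phase structure $T$. For a set $Z$ of decided states, $pred(Z)$ is a set of waiting states. We show by induction that

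$$[\![\theta]\!]_{T_w}=pred([\![\theta]\!]_{T_d}),\tag{1}$$

provided that the values of the free variables are related in the same way. Since $c_0$ is the only successor of $b_0$, this proves the theorem.

Propositions, variables, $\bot$ and disjunction are immediate. Fixed points follow from the iteration principle, since every waiting state has a successor.

For decided $c$ and waiting $b'$, write $c\Rightarrow b'$ if $T$ has a path from $c$ to $b'$ whose waiting states spell a word of $W$. The $W$-steps of $T_w$ are the composites $b\to c\Rightarrow b'$, and those of $T_d$ are the composites $c\Rightarrow b'\to c'$. This gives (1) for $\langle W\rangle\theta$.

Chains in either structure come from sequences $b\to c\Rightarrow b'\to c'\Rightarrow\cdots$. Let $\gamma=\langle W^+\rangle\theta$ for a constituent $\theta$ of $\Phi$. We already know (1) for $\gamma$.

If $\gamma$ holds at a decided state of the sequence, it holds at the preceding waiting state. If it holds at a waiting state $b'$, it holds at some successor of $b'$, and hence at the preceding decided state $c$. So $\gamma$ holds at all waiting states of the sequence exactly when it holds at all decided states. This gives (1) for $\mathsf{lim}_W\,\Phi$. ∎

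**Skeletons.** For the converse we move all branching to states that lie on suitable cycles. Let $h:\Sigma^+\to M$ be a morphism onto a finite semigroup. Adjoin a new identity $1\notin M$ and set $h(\varepsilon)=1$. Put $W_m=h^{-1}(m)$, and abbreviate $\xrightarrow{W_m}$ by $\xrightarrow{m}$. We apply $h$ to paths through their words.

**Definition 8 (Skeleton).** The *skeleton* $N_h(K)$ has the root $(s_0,1)$, and a vertex $(p,e)$ for each idempotent $e\in M$ and state $p$ with $p\xrightarrow{e}p$. The second component of a vertex is its *colour*. For $m\in M$ there is an edge $(p,e)\xrightarrow{m}(q,f)$ if $f\neq1$, $m=emf$ and $p\xrightarrow{m}q$.

Skeletons are *transitive*: $x\xrightarrow{m}y\xrightarrow{m'}z$ implies $x\xrightarrow{mm'}z$. Every vertex other than the root has a loop labelled by its colour.

For a proper word graph $G$, let $h(G)$ be the graph obtained by applying $h$ to the edge labels.

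**Lemma 4.** For all $K$ and $h$ there is a proper word graph $G$ such that $\widehat G\approx K$ and $h(G)$ is bisimilar to $N_h(K)$.

*Proof.* Apply Lemma 3 to $K$, with a large bound $B$. The markers are the empty marker at $s_0$ and the nonempty closed paths $\lambda$ of length at most $B$ with $h(\lambda)$ idempotent. Take all triples $(\lambda,\pi,\lambda')$ with $\lambda'$ nonempty, $1\le|\pi|\le B$ and $h(\pi)h(\lambda')=h(\pi)$.

By Ramsey's theorem, for large $B$ every path of length $B$ has positions $i<j<l$ carrying the same state, such that the three segments between them have the same image under $h$. The prefix up to $j$ and the segment from $j$ to $l$ serve as $\pi$ and $\lambda'$. So Lemma 3 applies.

Map a marker $\lambda$ with base $p$ to $(p,h(\lambda))$. This sends edges of $h(G)$ to edges of the skeleton. Conversely, let $(p,e)\xrightarrow{m}(q,f)$ be a skeleton edge. For large $B$ there are a path $\pi$ from $p$ to $q$ with image $m$ and a closed path $\lambda'$ at $q$ with image $f$, both of length at most $B$. From any marker above $(p,e)$ they give an edge with image $em=m$. The map is thus a bisimulation. ∎

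**Lemma 5.** From a μ-calculus sentence $\varphi$ one can compute a morphism $h$ onto a finite semigroup $M$, an ordered system of fixed-point equations

$$X=\bigvee_{m\in M}\langle m\rangle\Phi_{X,m}\tag{2}$$

over $M$-labelled graphs, and formulas $\Phi_a$ for $a\in\Sigma$, with the following properties.

- All $\Phi_{X,m}$ and $\Phi_a$ are Boolean combinations of variables.
- The variables are of two kinds. In $\Phi_{X,m}$, those of the same kind as $X$ occur positively and the others negatively.
- If $G$ is proper and has root label $a$, then $\widehat G\models\varphi$ if and only if $\Phi_a$ holds at the root of $h(G)$.

*Proof.* Take an alternating parity automaton for $\varphi$, with states $Q$, initial state $q_0$ and priorities $\Omega(q)$. Each transition $\delta(q,a)$ is a positive Boolean combination of *atoms* $\Diamond q'$ and $\Box q'$.

Inside an edge of $G$ there is no branching, so modal moves are forced. We summarise this part of the acceptance game. For a word $w$, let $h(w)$ map each atom to a positive Boolean function of pairs (atom, priority), as follows.

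- For a letter $a$, both $h(a)(\Diamond q)$ and $h(a)(\Box q)$ are $\delta(q,a)$, with each atom $\beta$ replaced by $(\beta,\Omega(q))$.
- To obtain $h(uv)(\alpha)$, replace each $(\beta,c)$ in $h(u)(\alpha)$ by $h(v)(\beta)$, raising all priorities below $c$ in the latter to $c$.

This is a morphism onto a finite semigroup.

The acceptance game on $\widehat G$ can now be played one edge at a time. With atom $\alpha$ pending at a vertex, the owner of $\alpha$ chooses an edge, say with label $w$. The players then evaluate $h(w)(\alpha)$. The outcome is the atom pending at the next vertex, together with the largest priority seen on the edge.

The winning regions of this parity game solve the equations

$$X_{\alpha,c}=\bigvee_m\langle m\rangle\,m(\alpha)\quad(\alpha=\Diamond q),\qquad X_{\alpha,c}=\bigwedge_m[m]\,m(\alpha)\quad(\alpha=\Box q).$$

Here $(\beta,c')$ is read as $X_{\beta,c'}$, and the order and types of the fixed points are given by the priorities. Replace each variable of the second kind by its complement and dualise its fixed point. This gives (2). The formula $\Phi_a$ comes from $\delta(q_0,a)$. ∎

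The next lemma expresses one skeleton step inside $K$. For an idempotent $f\in M$ and $m=mf$, write

$$\langle m,f\rangle\Phi\;=\;\langle W_m\rangle\,\mathsf{lim}_{W_f}\Phi .$$

Say that $\Phi$ *holds at the vertex* $(q,f)$ if it becomes true when each constituent $\theta$ receives the value of $\langle W_f\rangle\theta$ at $q$.

**Lemma 6.**

(a) A state $p$ satisfies $\langle m,f\rangle\Phi$ if and only if $p\xrightarrow{m}q$ for some vertex $(q,f)$ at which $\Phi$ holds.

(b) If $(p,e)$ is a vertex other than the root and $m=em$, then $\langle m,f\rangle\Phi$ and $\langle W_e\rangle\langle m,f\rangle\Phi$ have the same value at $p$.

*Proof.* (a) Note that $W_f^+=W_f$. An infinite $W_f$-chain visits some state $q$ infinitely often. Then $(q,f)$ is a vertex, and $\langle W_f\rangle\theta$ holds along the whole chain exactly when it holds at $q$. Since $mf=m$, this proves one direction. For the other, use the constant chain at $q$.

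(b) Use $p\xrightarrow{e}p$ in one direction and $em=m$ in the other. ∎

**Theorem 2.** A μ-calculus sentence is invariant if and only if it is equivalent to a limit sentence. In that case such a limit sentence can be computed.

*Proof.* Theorem 1 gives one direction. Let $\varphi$ be invariant, and apply Lemma 5. By Lemma 4, $K\models\varphi$ if and only if $\Phi_{L(s_0)}$ holds at the root of $N_h(K)$.

Replace each variable $X$ by a tuple of variables $X^e$, one for each idempotent $e\in M$. Replace (2) by the equations

$$X^e=\bigvee_{m,f\,:\;m=emf}\langle m,f\rangle\,\Phi_{X,m}^f,\tag{3}$$

where $f$ ranges over the idempotents of $M$ and $\Phi^f$ is $\Phi$ with each $Y$ replaced by $Y^f$. Keep the order and the types of the fixed points.

Relate a tuple $(Z^e)_e$ of subsets of $S$ to the set of non-root vertices $(p,e)$ such that $p\models\langle W_e\rangle Z^e$. The empty tuple is related to the empty set. The full tuple is related to the set of all non-root vertices. By Lemma 6, the right-hand sides of (3) and (2) send related valuations to related values. The solutions are therefore related, by the iteration principle.

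No edge enters the root. By Lemma 6(a), the value of $X$ at the root is the value at $s_0$ of the right-hand side of (3) with $e=1$.

Now eliminate the variables of (3) one at a time, in the usual way. This uses only substitution and the binders $\mu,\nu$, so it stays within the grammar. A cycle of dependencies changes kind an even number of times, so the condition on negations holds. Substituting the results in the formulas $\Phi_a$ and distinguishing cases on $L(s_0)$ gives the required sentence. ∎

**Corollary 1.** An MSO sentence is invariant on finite rooted KSs if and only if it is equivalent on them to a limit sentence.

*Proof.* Colcombet, Doumane and Kuperberg [8] prove that an MSO sentence that is bisimulation invariant on finite transition systems is equivalent on them to a μ-calculus sentence.

Let $\varphi$ be invariant, and hence bisimulation invariant on KSs. Extend it to all finite pointed transition systems by asking that no deadlock be reachable and that the rooted version satisfy $\varphi$. This extension is MSO-definable and bisimulation invariant. Apply [8] and Theorem 2. The converse is Theorem 1. ∎

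Fixed points cannot be dispensed with in Theorem 2.

**Proposition 1.** For every level of the μ-calculus alternation hierarchy there is an invariant property, over a suitable $AP$, outside that level.

*Proof.* Given $K$, define $K^\circ$ on $S\times\{0,1\}$, with initial state $(s_0,0)$. Its transitions are $(s,0)\to(s,1)\to(s,1)$, and $(s,1)\to(t,0)$ for $s\to t$. Both copies of $s$ carry $L(s)$, and $(s,1)$ also carries a fresh proposition. Let $W$ be the set of letters containing this proposition, and $\overline W$ the set of other letters.

At a state $(s,1)$, the formula $\mathsf{lim}_W\,\Phi$ is equivalent to $\Phi$. Given a μ-calculus sentence $\psi$, replace $\Diamond$ by $\langle\overline WW\rangle$ and put $\mathsf{lim}_W$ in front of every conjunction and negation. The resulting limit formula $\psi^\circ$ satisfies

$$K\models\psi\iff K^\circ\models\langle W\rangle\psi^\circ .$$

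Conversely, any μ-calculus sentence about $K^\circ$ translates into one about $K$ of the same level, by using two copies of each variable. If all invariant properties lay in one level, the hierarchy would collapse on finite structures, and hence on all structures. This contradicts [5, 1]. ∎

## 5 Limit Sentences and CTL\*

**Definition 9 (Star-free limit sentence).** A limit sentence is *star-free* if it has no fixed points, all its languages are star-free, and $WW\subseteq W$ for every occurrence of $\mathsf{lim}_W$.

The *depth* of a CTL\* formula is the nesting depth of its path quantifiers.

**Theorem 3.** The invariant CTL\* properties are exactly those expressed by star-free limit sentences. For a formula of depth $k$, at most $k(k+3)/2$ nested limit modalities are needed.

Theorem 2 does not give this result, because one path quantifier can inspect arbitrarily many skeleton vertices in succession. We shall add so many redundant branches that everything a path can observe is determined by a bounded number of skeleton steps.

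Fix an invariant CTL\* formula $\varphi$ of depth $k$, written with $\neg,\wedge,\mathsf X,\mathsf U,\mathsf E$.

**Lemma 7.** There is a morphism $h$ onto a finite aperiodic semigroup such that, for proper $G$, the truth of $\varphi$ in $\widehat G$ depends only on the root label and the bisimulation class of $h(G)$.

*Proof.* Put $u\equiv v$ if changing an edge label from $xuy$ to $xvy$ in a proper word graph never changes the truth of $\varphi$. This is a congruence on $\Sigma^+$, of finite index by Lemma 5. Let $h$ be its quotient map. Replacing all edge labels, one at a time, by fixed representatives proves the stated dependence.

For aperiodicity, let $G$ and $G'$ differ in one label, which is $xu^ny$ in $G$ and $xu^{n+1}y$ in $G'$. Call paths of $\widehat G$ and $\widehat{G'}$ *$r$-close* if they follow the same sequence of edges, and the words they read on the first edge either are equal or have the forms $su^iy$ and $su^{i+1}y$ with $i\ge r$.

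For $r\le n$, such paths satisfy the same formulas of size at most $r$. For $\mathsf X$ and $\mathsf U$, this is the usual induction showing that LTL is aperiodic (see [12]). For $\mathsf E$, the first edge does not branch, so the paths from the two starting positions correspond through their edge sequences, and corresponding paths are $r$-close. Hence $u^n\equiv u^{n+1}$ for $n>|\varphi|$. ∎

Fix this $h$. Take two KSs $K,K'$, and let $N$ be the disjoint union of their skeletons. We call the vertices of $N$ *anchors*. Write $x\sim_d x'$ if two anchors are bisimilar to depth $d$, with colours taken into account.

**Types.** The *$j$-profile* of an infinite path is the set of subformulas of $\varphi$ of depth at most $j$ that it satisfies. Let $H$ be a word graph with at most one letter per edge. The *$j$-type* of a vertex is the set of $j$-profiles of the infinite paths from it, each read as a path of letter positions.

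The expansion laws for $\mathsf X$ and $\mathsf U$ compute the $j$-profile of a path from two data: the $j$-profile of a suffix, and the values of the state subformulas of depth at most $j$ along the preceding prefix. By induction on $j$, these state subformulas are determined at any position by its letter and the $i$-types, $i<j$, of the vertex that follows it. In particular, the root label and the $i$-types of the root for $i<k$ determine whether $\widehat H\models\varphi$.

**Terms.** A *term* is a finite graph with a start vertex and at most one letter per edge, whose sinks are anchors. An *exit* of a term $t$ is a pair $(w',y)$ such that some path from the start to the anchor $y$ reads $w'$. For a word $w$, we say that $wt$ is *admissible at* an anchor $x$ if $x\xrightarrow{h(ww')}y$ is an edge of $N$ for every exit $(w',y)$.

Suppose that each anchor $y$ is assigned sets $T_i(y)$ of $i$-profiles, for $i<j$. Treating these as the types of the anchors, the rules above compute *formal $i$-types* for all vertices of a term. The computation goes by induction on $i$, and uses both the paths that reach an anchor and those that stay in the term forever. Two terms *agree below $j$* if their start vertices have the same formal $i$-types for all $i<j$.

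**Definition 10 (Rays).** We define sets $\mathcal T_j$ of terms and sets $T_j(x)$ of profiles by recursion on $j$. The set $\mathcal T_0$ consists of the terms $wy$, that is, a single path reading $w\in\Sigma^*$ and ending in an anchor $y$.

Consider an ultimately periodic sequence

$$r=(t_0,Z_0)\,a_1\,(t_1,Z_1)\,a_2\,(t_2,Z_2)\cdots$$

of terms $t_n\in\mathcal T_j$, sets $Z_n$ of anchors and letters $a_n$. We regard it as a term. Its tail $r_n=(t_n,Z_n)a_{n+1}\cdots$ is a vertex, with an $a_{n+1}$-edge to $r_{n+1}$ and $\varepsilon$-edges to $t_n$ and to the members of $Z_n$. Equal tails are identified. The path through the tails is the *spine*.

The sequence is a *$j$-ray* if:

- **(R1)** some tail $\ell=r_n$ is periodic, with a period that reads a word $v$, and $Z_n$ contains an anchor $z$ of colour $h(v)$ at which $v\ell$ is admissible;
- **(R2)** every tail $r_n$ agrees with $t_n$ below $j$.

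Let $\mathcal T_{j+1}$ consist of $\mathcal T_j$ and the $j$-rays. Let $T_j(x)$ be the set of $j$-profiles of the paths formed by a letter $a$ followed by the spine of a $j$-ray $r$, where $ar$ is admissible at $x$. These profiles are computed from the formal types below $j$.

Condition (R1) makes the cycle of a ray a copy of the anchor $z$. Condition (R2) has the following consequence. From any $t\in\mathcal T_{j'}$ with $j'\ge j$, a sequence of $\varepsilon$-edges leads to a term of $\mathcal T_j$ that agrees with $t$ below $j$. One simply passes repeatedly from a ray to its first side term $t_0$. Fix one such term and call it the *$j$-shadow* of $t$.

**Lemma 8.** Let $d_j=j(j+3)/2$. If $x\sim_{d_j}x'$, then $T_i(x)=T_i(x')$ for all $i<j$.

*Proof.* The case $j=0$ is empty. Assume the statement for $j$, and put $d=d_j$. A *copy* of a term is a term with the same unfolding, except that each occurrence of an anchor may be replaced by a $\sim_d$-equivalent one. Corresponding vertices have the same formal types below $j$. Copying therefore preserves (R2) for rays of level at most $j$.

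We prove the following claim by induction on $i\le j+1$.

> If $t\in\mathcal T_i$, $wt$ is admissible at $x$, and $x\sim_{d+i+1}x'$, then $t$ has a copy $t'\in\mathcal T_i$ with $wt'$ admissible at $x'$. If $t$ is an $(i-1)$-ray, so is $t'$.

For $i=0$ this is one step of the bisimulation.

Let $t$ be an $(i-1)$-ray, take $n,v,z$ from (R1), and put $p=|v|$. There is an edge from $x$ to $z$ labelled $h(wa_1\cdots a_n)$. Match it by an edge from $x'$ to some $z'\sim_{d+i}z$. Build $t'$ as follows.

- For $q<n+p$, copy $t_q$ and the members of $Z_q$ by the induction hypothesis for $x,x'$, with the word $wa_1\cdots a_q$.
- For $n+p\le q<n+2p$, copy them by the induction hypothesis for $z,z'$, with the word $a_{n+1}\cdots a_q$. This is possible by (R1). At position $n+p$, use $z'$ itself as the copy of $z$. This is admissible because $z'$ has a loop labelled $h(v)$.
- Repeat the last block of $p$ positions forever.

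As $h(v)$ is idempotent, the tail at $n+p$ satisfies (R1) with $z'$. Exits at positions below $n+p$ give edges from $x'$ by construction. Later exits do so by transitivity through $z'$. This proves the claim.

For $i=j+1$, the claim transfers every ray in the definition of $T_j(x)$ to $x'$, with the same spine profile. Since $d_{j+1}=d_j+j+2$, the lemma follows by symmetry. ∎

**The saturated graph.** Build a finite word graph $H$ on the anchors by attaching to each anchor $x$:

- for each edge $x\xrightarrow{m}y$ of $N$, a path to $y$ reading a word of $W_m$;
- for each $j<k$ and each profile in $T_j(x)$, an edge $x\xrightarrow{a}r$ and a ray $r$ that witness this profile.

Everything attached to $x$ is admissible at $x$. By transitivity:

> $(*)$ A nonempty path of $H$ from an anchor $x$ to an anchor $y$ with word $w$ gives an edge $x\xrightarrow{h(w)}y$ of $N$.

Every cycle of $H$ that avoids the anchors runs along the periodic part of a spine. These *spine cycles* are disjoint, and a path that leaves one cannot return to it without visiting an anchor.

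**Lemma 9.** For every $j<k$, the $j$-type of an anchor $x$ in $H$ is $T_j(x)$.

*Proof.* We use induction on $j$. Below $j$, formal and actual types then coincide throughout $H$. The attached witnesses show that the $j$-type of $x$ contains $T_j(x)$.

Conversely, take an infinite path from $x$. Having a given profile is an ω-regular condition on the sequence of edges, so we may assume that the path is ultimately periodic. Let $a,a_1,a_2,\dots$ be its letters, and let $u_0,u_1,\dots$ be the vertices entered by the corresponding edges. Let $t_n$ be the $j$-shadow of $u_n$. We choose sets $Z_n$ that make $r=(t_0,Z_0)a_1(t_1,Z_1)\cdots$ a $j$-ray with $ar$ admissible at $x$.

Exits of $ar$ through the terms $t_n$ come from paths of $H$. They give edges from $x$ by $(*)$.

*Case 1: the period visits no anchor.* The path ends in a spine cycle. Take $\ell,v,z$ from (R1) for this cycle. Put $Z_n=\{z\}$ when $u_n=\ell$, and $Z_n=\varnothing$ otherwise. The new exits also come from paths of $H$, so $ar$ is admissible. For large $n$ with $u_n=\ell$, every exit of $r_n$ is an exit of $\ell$. This gives (R1).

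*Case 2: the period visits an anchor $y=(p,e)$.* Start the period at $y$, and repeat it until its word $v$ has an idempotent image $m$. By $(*)$ we have $y\xrightarrow{m}y$, so $m=eme$ and $z=(p,m)$ is an anchor. Definition 8 gives

$$y\xrightarrow{m}z\xrightarrow{m}y .$$

It also shows that every edge leaving $z$ is, with the same label and target, an edge leaving $y$. Hence $T_i(z)\subseteq T_i(y)$ for all $i$.

Put $Z_n=\{z\}$ when the last letter of a full period has just been read, and $Z_n=\varnothing$ otherwise. The new exits give edges from $x$, by $(*)$ and the edge $y\xrightarrow{m}z$.

For (R1), let $\ell$ be a tail with $Z_n=\{z\}$. If an exit $(w,y')$ of $\ell$ passes through a side term, then $H$ has a path from $y$ to $y'$ with word $vw$. Thus

$$z\xrightarrow{m}y\xrightarrow{h(vw)}y',$$

and $m\,h(vw)=h(vw)$. The remaining exits have the form $(v^i,z)$, and are covered by the loop at $z$. So $v\ell$ is admissible at $z$.

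*Condition (R2).* In both cases, for $i<j$ and $z\in Z_n$, the $i$-type of $u_n$ contains $T_i(z)$. We show by induction on $i<j$ that the formal $i$-type of $r_n$ equals the $i$-type of $u_n$.

It contains that type, because of the $\varepsilon$-edge to $t_n$. By induction, the state subformulas of depth at most $i$ have the same values on the spine as on the given path. The spine therefore contributes the profile of the given path from $u_n$. A path that leaves the spine at $n'$ continues with a profile available at $u_{n'}$, so it contributes nothing new either.

Hence $r$ is a $j$-ray. The letter $a$ followed by its spine has the $j$-profile of the given path, which therefore lies in $T_j(x)$. ∎

**Lemma 10.** Root $H$ at the root of $N_h(K)$, with root label $L(s_0)$. Then $\widehat H\models\varphi$ if and only if $K\models\varphi$. The same holds for $K'$.

*Proof.* Apply Lemma 3. As markers take the empty path at every anchor and, for each spine cycle, the closed path at $\ell$ reading $v$ that is given by (R1). Take all triples $(\lambda,\pi,\lambda')$ such that $|\pi|\le B$ and $\lambda\pi$ has a nonempty word.

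A sufficiently long path either reaches another occurrence of an anchor or traverses a spine marker. For large $B$ the lemma thus gives a proper $G$ with $\widehat G\approx\widehat H$.

Map each empty marker to its anchor, and each spine marker to the anchor $z$ of (R1). We check that this is a bisimulation from $h(G)$ to $N$.

Consider a triple $(\lambda,\pi,\lambda')$. If $\lambda'$ is a spine marker, extend $\pi$ by the $\varepsilon$-edge to its anchor. If $\lambda$ is empty, $(*)$ now gives the required edge of $N$. Otherwise split $\pi$ at its first anchor, and combine (R1), $(*)$ and transitivity.

Conversely, every edge of $N$ was attached to $H$ as a path, which we may assume to have length less than $B$. From a spine marker, this path is reached by the $\varepsilon$-edge to $z$. The prefix $v$ does not change its image, because $h(v)$ is the colour of $z$.

So $h(G)$ is bisimilar to $N_h(K)$. Lemma 4, Lemma 7 and the invariance of $\varphi$ complete the proof. ∎

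*Proof of Theorem 3.* Suppose that $K$ and $K'$ have the same initial label, and that the roots of their skeletons are $\sim_{d_k}$-equivalent. By Lemmas 8 and 9, the two roots have the same $j$-types in $H$ for all $j<k$. By Lemma 10, $K$ and $K'$ agree on $\varphi$.

There are finitely many $\sim_{d_k}$-classes, and each is defined by a modal formula of depth $d_k$ with tests for colours. For each initial label, $\varphi$ is therefore expressed on the skeleton by such a formula.

Translate a modal formula $\psi$ at colour $e$ into $\psi^e$. Colour tests become constants, Boolean connectives are kept, and

$$(\langle m\rangle\psi)^e=\bigvee_{f\,:\;m=emf}\langle m,f\rangle\psi^f .$$

Lemma 6 shows by induction that this is correct. The languages $W_m$ are star-free by Schützenberger's theorem, since $M$ is aperiodic, and $W_fW_f\subseteq W_f$ for idempotent $f$. Taking $e=1$ gives a star-free limit sentence with at most $d_k$ nested limit modalities.

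Conversely, a star-free limit sentence is invariant by Theorem 1. We translate it into CTL\* by induction, treating translated subformulas as additional propositions.

The formula $\langle W\rangle\theta$ asks for a path in a star-free ω-language. The formula $\mathsf{lim}_W\,\Phi$ asks for a path with word in $V^\omega$, where $V$ consists of the words of $W$ whose last position satisfies the formula $\Phi'$ introduced after Definition 7. Now $V$ is star-free and $VV\subseteq V$, so $V^\omega$ is first-order definable [20]. Star-free and first-order definable ω-languages are definable in LTL [12]. ∎

## 6 Deciding Invariance

**Theorem 4.** With $AP$ part of the input, deciding invariance is EXPTIME-complete for CTL and for the μ-calculus, and 2EXPTIME-complete for CTL\*.

*Proof.* These are the complexities of satisfiability for the three logics [13, 14, 21]. We give reductions in both directions.

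*Upper bounds.* By Lemma 1, $\varphi$ is invariant if and only if $T_w$ and $T_d$ agree on it for every two-phase structure $T$. Mark the waiting and decided states of $T$ with fresh propositions $m_w$ and $m_d$. Contract the first transition, so that the root carries both marks.

The resulting structures are exactly the reachable parts of the finite models of a CTL formula $\sigma$ of polynomial size. It says that:

- the root carries both marks, and every state has a successor;
- successors of an $m_d$-state carry only $m_w$;
- successors of a state carrying only $m_w$ carry only $m_d$, and agree with that state on $AP$.

For a mark $m$, let $\varphi^m$ evaluate $\varphi$ on the marked states only. In the μ-calculus, replace $\Diamond\psi$ by $\Diamond\mu Z.((m\wedge\psi)\vee(\neg m\wedge\Diamond Z))$. In CTL\*, replace $\mathsf X\psi$ by $\mathsf X(\neg m\,\mathsf U\,(m\wedge\psi))$, and $\psi\,\mathsf U\,\chi$ by $(m\to\psi)\,\mathsf U\,(m\wedge\chi)$. Both translations are linear, and CTL translates linearly into the μ-calculus.

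By the finite model property, $\varphi$ is invariant if and only if $\sigma\to(\varphi^{m_w}\leftrightarrow\varphi^{m_d})$ is valid.

*Lower bounds.* Given $\psi$, take a fresh proposition $p$ and put

$$\varphi=\psi\wedge\mathsf{EX}(\mathsf{EX}\,p\wedge\mathsf{EX}\,\neg p).$$

If $\psi$ is unsatisfiable, then $\varphi$ is invariant. Otherwise take a KS satisfying $\psi$, and split every non-initial state into a copy with $p$ and a copy without, keeping all transitions. The result $K$ satisfies $\varphi$.

Apply Lemma 3 to $K$, with the empty marker at every state and all paths of length two. This gives a convertible KS in which each successor of the initial state has just one successor. There $\varphi$ fails, so it is not invariant. ∎

## 7 Weak Kripke Minimization Equivalence

Weak KME allows any number of steps inside the merged class. We follow the description in the introduction of [18], and add condition 2 below.

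**Definition 11 (Divergence-respecting WKME).** Let $R$ be an equivalence that respects labels and has $\{s_0\}$ as a class. It is a *divergence-respecting WKME* if, for every class $C$, all states $p\in pred(C)\setminus C$ agree on:

1. the classes $D\ne C$ that $p$ can reach by entering $C$, moving inside $C$, and then entering $D$;
2. whether $p$ can enter $C$ and stay there forever.

In the quotient, $C\to D$ for $C\neq D$ if some transition leads from $C$ to $D$, and $C\to C$ if $C$ contains a cycle.

*Remark 1.* Condition 2 is needed even for the linear-time preservation stated in [18, Theorem 7]. Take transitions $s_0\to p_1\to x\to z$ and $s_0\to p_2\to y\to z$, with loops at $x$ and $z$. Let $x$ and $y$ have the same label, and let all other labels be distinct. Merging $x$ and $y$ satisfies condition 1. It creates a path through $p_2$ that never reaches $z$.

A *stutter step* is a transition $s\to t$ with $s\ne s_0$ and $L(s)=L(t)$.

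**Definition 12 (Removing stutter steps).** The KS $K^{\downarrow}$ is the reachable part of the following structure. Its states are those of $K$ and a sink with a loop, labelled only by a fresh proposition $\mathit{div}$. There is a transition $s\to t$ if $K$ has a path from $s$ to $t$ made of stutter steps followed by one other step. There is a transition from $s$ to the sink if an infinite path of stutter steps starts at $s$.

**Theorem 5.** A μ-calculus sentence $\varphi$ keeps its truth value under all divergence-respecting WKME quotients if and only if there is a limit sentence $\psi$ over $AP\cup\{\mathit{div}\}$ such that, for every $K$,

$$K\models\varphi\iff K^{\downarrow}\models\psi .$$

*Proof.* Throughout the proof, WKMEs are divergence-respecting.

*If.* By Theorem 1 it suffices to show $K^{\downarrow}\approx(K/R)^{\downarrow}$. The class map preserves the transitions of these structures.

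Let $p\in pred(C_1)\setminus C_1$, and take an infinite path of $K/R$ from $C_1$. Delete its loops, unless it ends by repeating one forever. By condition 1, $p$ can enter $C_1$ and move inside it to a predecessor of the next class. Repeating this lifts the whole path, with condition 2 supplying a final loop.

Thus an infinite path of $(K/R)^{\downarrow}$ lifts from a state as soon as its first transition does. Transitions from the initial state always lift. Lemma 2 applies with $d=1$.

*Only if.* Let $\mathcal D$ be the class of KSs over $AP\cup\{\mathit{div}\}$ in which:

- the initial state and its successors do not carry $\mathit{div}$;
- $\mathit{div}$-states carry no other proposition and have only $\mathit{div}$-successors;
- stutter steps occur only between $\mathit{div}$-states.

This is an ω-regular linear-time condition, so it is invariant. Every $K^\downarrow$ satisfies it.

For $A\in\mathcal D$, form $A^{\uparrow}$ by deleting the $\mathit{div}$-states and adding a loop at each remaining state that had a $\mathit{div}$-successor. The property "$A\in\mathcal D$ and $A^{\uparrow}\models\varphi$" is defined by a μ-calculus sentence $\varphi^{\uparrow}$. For its second part, replace $\Diamond\chi$ in $\varphi$ by

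$$\Diamond(\neg \mathit{div}\wedge\chi)\vee(\Diamond \mathit{div}\wedge\chi).$$

A KME $R$ on $A\in\mathcal D$ restricts to a WKME on $A^{\uparrow}$, with quotient $(A/R)^{\uparrow}$. Condition 2 comes from the two-step condition for the $\mathit{div}$-classes. Hence $\varphi^{\uparrow}$ is invariant, and by Theorem 2 it is equivalent to a limit sentence $\psi$.

It remains to show that $K$ and $(K^{\downarrow})^{\uparrow}$ agree on $\varphi$. Enrich each state $s$ of $K$ to $(r,s)$, where $r$ records the state entered by the most recent step that was not a stutter step. Start at $(s_0,s_0)$.

Grouping by $s$ is a WKME with quotient $K$. Grouping by $r$ is also a WKME, since the class of $r$ can be entered only at $(r,r)$. Its quotient is $(K^{\downarrow})^{\uparrow}$. ∎

## 8 Conclusions and Future Work

We have identified the μ-calculus, MSO and CTL\* properties of finite rooted structures that can be checked on an arbitrary KME quotient. They are built from regular path modalities, limit observations and, except in the case of CTL\*, fixed points. They include branching-time requirements such as $\mathsf{AG\,EF}\,p$, which simulation equivalence does not preserve. For a μ-calculus or CTL\* specification, one validity test decides whether the reduction is safe.

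We have not optimised the size of the translations, and we do not know whether the quadratic nesting bound in Theorem 3 is necessary. A syntax for the properties preserved in only one direction remains to be found, as does a CTL\* counterpart of Theorem 5.

## References

1. A. Arnold. The μ-calculus alternation-depth hierarchy is strict on binary trees. *RAIRO Theor. Inform. Appl.* 33, 1999.
2. M. Bojańczyk, T. Place. Regular languages of infinite trees that are Boolean combinations of open sets. *ICALP*, 2012.
3. M. Bojańczyk, H. Straubing, I. Walukiewicz. Wreath products of forest algebras, with applications to tree logics. *Log. Methods Comput. Sci.* 8(3), 2012.
4. M. Boyle, S. Tuncel. Infinite-to-one codes and Markov measures. *Trans. Amer. Math. Soc.* 285, 1984.
5. J. Bradfield. The modal mu-calculus alternation hierarchy is strict. *Theor. Comput. Sci.* 195, 1998.
6. J. Bradfield, I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*, Springer, 2018.
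7. L. Clemente, R. Mayr. Efficient reduction of nondeterministic automata with application to language inclusion testing. *Log. Methods Comput. Sci.* 15(1), 2019.
8. T. Colcombet, A. Doumane, D. Kuperberg. Tree algebras and bisimulation-invariant MSO on finite graphs. *ICALP*, 2025.
9. A. Costa, B. Steinberg. A categorical invariant of flow equivalence of shifts. *Ergodic Theory Dynam. Systems* 36, 2016.
10. M. Dam. CTL\* and ECTL\* as fragments of the modal μ-calculus. *Theor. Comput. Sci.* 126, 1994.
11. A. Dawar, M. Otto. Modal characterisation theorems over special classes of frames. *Ann. Pure Appl. Logic* 161, 2009.
12. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.
13. E. A. Emerson. Temporal and modal logic. In *Handbook of Theoretical Computer Science, Vol. B*, Elsevier, 1990.
14. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29, 1999.
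15. M. Hutagalung, M. Lange, E. Lozes. Buffered simulation games for Büchi automata. arXiv:1405.5609, 2014.
16. D. Janin, I. Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. *CONCUR*, 1996.
17. F. Moller, A. Rabinovich. On the expressive power of CTL\*. *LICS*, 1999.
18. A. Sharma. A two step perspective for Kripke structure reduction. arXiv:1210.0408, 2012.
19. R. S. Streett. Propositional dynamic logic of looping and converse is elementarily decidable. *Inform. Control* 54, 1982.
20. W. Thomas. Star-free regular sets of ω-sequences. *Inform. Control* 42, 1979.
21. M. Y. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. *STOC*, 1985.
22. R. F. Williams. Classification of subshifts of finite type. *Ann. of Math.* 98, 1973.
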